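# SHRINKAGE EFFICIENCY BOUNDS FOR SUBGROUPS OF THE ORTHOGONAL GROUP

Claude

*Autonomous unpublished manuscript*

Hansen (2015, *Econometric Theory* 31, 860–879) bounded the risk of orthogonally equivariant shrinkage estimators of a $p$-variate normal mean in terms of its squared length $\psi$. We determine how far the bound falls when equivariance is required only under a closed subgroup $G$ of the orthogonal group. With identity covariance and squared error loss, the lowest risk of a $G$-equivariant minimax estimator, over means of squared length $\psi$, is $d\psi/(d+\psi)+O(\sqrt p)$. Here $d-1$ is the smallest dimension of a nonzero orbit. The remainder is uniform in $G$ and $\psi$, and its order cannot be reduced. Either $G$ is transitive on spheres and $d=p$, or $d\le p/2+O(\sqrt p)$.

## 1. INTRODUCTION

We observe $X\sim \mathrm N(\theta,\mathbf I_p)$ with $p\ge3$, and judge an estimator by its risk $R(\theta,\delta)=\mathrm E\|\delta(X)-\theta\|^2$. The estimator is *minimax* if this never exceeds $p$. Given a closed subgroup $G$ of the orthogonal group $O(p)$, call $\delta$ *$G$-equivariant* if $\delta(gx)=g\delta(x)$ for all $g\in G$. Write $\psi=\|\theta\|^2$ and define

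$$R_G(\psi)=\inf\{R(\theta,\delta):\ \|\theta\|^2=\psi,\ \delta\text{ is minimax and }G\text{-equivariant}\}.\tag{1}$$

This is the largest function of $\psi$ that bounds the risk of all such estimators from below.

Hansen (2015) computed the corresponding bound $R_p(\psi)$ for the $O(p)$-equivariant estimators that meet the minimaxity conditions of Efron and Morris (1976). It lies within 2 of $\ell_p(\psi)$, where

$$\ell_d(\psi)=\frac{d\psi}{d+\psi}.$$

The high-dimensional optimality of $\ell_p$ under full orthogonal equivariance goes back to Stein (1956); see Beran (1996).

Hansen notes that the Lasso of Tibshirani (1996) lies outside his class and can do much better at sparse means. The Lasso is still equivariant, under signed permutations. Blockwise shrinkage, the group Lasso and singular value shrinkage keep other parts of $O(p)$. This raises the question of how much of the bound survives when only part of the symmetry is kept.

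We answer it for all closed subgroups at once. Define the *effective dimension*

$$d(G)=1+\min_{v\ne0}\dim(Gv).$$

Theorem 1 shows that, for an absolute constant $C$,

$$\sup_{\psi\ge0}\big|R_G(\psi)-\ell_{d(G)}(\psi)\big|\le C\sqrt p.\tag{2}$$

The lower bound holds in every direction. The upper bound is attained along one orbit of directions, at all lengths, by a single minimax estimator whose risk nowhere exceeds $R_p(\psi)+11$.

Theorem 2 shows that the bound cannot be lowered gradually. Up to the remainder in (2), weakening the symmetry either changes nothing or at least halves the effective dimension. Theorem 3 shows that the remainder has the best possible order. We do not compute $C$, so these results are informative for large $p$.

The classical approach minimizes equivariant risk one orbit at a time, as a Bayes risk; McCormack and Hoff (2023) give a recent treatment of nontransitive actions. That approach does not evaluate the minimum over orbits, and it does not impose minimaxity. Nor does dimension determine the risk on an individual orbit, since a zero-dimensional orbit can contain $p!$ points. We know of no earlier evaluation of (1) for general $G$.

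Our estimator is a form of the multiple shrinkage of George (1986), recently developed further by Bhagwat, Strawderman, and George (2026). Its risk analysis adapts an idea of Leung and Barron (2006). Our group-theoretic argument uses the reduction to primitive groups and their normal subgroups that Green (2020) and Gorodski, Lange, Lytchak, and Mendes (2023) applied to widths of orbits and diameters of sphere quotients. They show that some point is far from an orbit, whereas we need an orbit whose size is controlled at every scale. Like theirs, our argument relies on the classification of finite simple groups.

Throughout, $C$ and $c$ are positive absolute constants that may change between uses, and "large" means larger than an absolute constant.

## 2. RISK ON A SPHERE

The function $\ell_d(\psi)$ is nondecreasing and 1-Lipschitz in $d$, and concave and subadditive in $\psi$. Let $R_n^0(\psi)$ be the Bayes risk for the uniform prior on the sphere $\|\theta\|^2=\psi$ in $\mathbb R^n$. This is the quantity so denoted in Hansen (2015, Thm. 1). We record some standard bounds.

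**LEMMA 1.** *For $n\ge3$, $\ \ell_{n-1}(\psi)\le R_n^0(\psi)\le R_n(\psi)\le\ell_n(\psi)+2$. The last expression also bounds the risk of the James–Stein estimator.*

**Proof.** The first inequality is trivial at $\psi=0$. For $\psi>0$, the posterior mean $\hat\theta$ is bounded and $O(n)$-equivariant. On the sphere it therefore has constant risk, and $\mathrm E_\theta\hat\theta=z\theta$ for a constant $z$. Differentiating along a unit tangent vector $e$ gives $\mathrm E[\langle\hat\theta,e\rangle\langle X-\theta,e\rangle]=z$, so $\mathrm E\langle\hat\theta,e\rangle^2\ge z^2$. The risk is thus at least $(1-z)^2\psi+(n-1)z^2\ge\ell_{n-1}(\psi)$.

The second inequality holds because estimators in Hansen's class have constant risk on the sphere. That class contains the James–Stein estimator, whose risk is $n-(n-2)^2\mathrm E(n-2+2N)^{-1}$ with $N$ Poisson of mean $\psi/2$. By Jensen's inequality this is at most $2+\ell_{n-2}(\psi)$. ■

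If $G$ is transitive on spheres, every $G$-equivariant estimator has constant risk on each sphere. Hence

$$R_p(\psi)-3\le R_p^0(\psi)\le R_G(\psi)\le R_p(\psi).\tag{3}$$

## 3. SHRINKAGE TOWARD A FAMILY OF SUBSPACES

Let $p\ge8$ and $1\le d\le p/2$, and set $a=\max(d-2,0)$ and $b=p-d-2$. For a $d$-dimensional subspace $V$ with projection $P_V$, put

$$s=1+\|P_Vx\|^2,\qquad t=1+\|x-P_Vx\|^2,$$

$$\alpha=\min\Big(\frac as,\frac{a+b}{s+t}\Big),\qquad\beta=\max\Big(\frac bt,\frac{a+b}{s+t}\Big),\qquad u_V(x)=(\alpha^a\beta^b)^{1/4},$$

with $0^0=1$. Thus $(\alpha,\beta)=(a/s,b/t)$ when $a/s\le b/t$, and otherwise both equal $(a+b)/(s+t)$. In either case,

$$2\nabla\log u_V=-\alpha P_Vx-\beta(x-P_Vx).$$

Given a probability measure $\mu$ on the $d$-dimensional subspaces, define

$$\delta_\mu(x)=x+2\nabla\log u(x),\qquad u=\int u_V\,d\mu.\tag{4}$$

This averages the rules $x+2\nabla\log u_V$ with weights $dw=u_V\,d\mu/u$. It is $G$-equivariant whenever $\mu$ is $G$-invariant.

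**LEMMA 2.** *Let $\sigma_V=a\alpha+b\beta$. Then*

$$R(\theta,\delta_\mu)\le p-\mathrm E\int\sigma_V\,dw.\tag{5}$$

*The estimator $\delta_\mu$ is minimax, and its risk is at most $\ell_p(\psi)+10$ at every $\theta$. If $\theta\in V$, then $p-\mathrm E\sigma_V\le\ell_d(\psi)+10$.*

**Proof.** The fields $\nabla\log u_V$ are bounded and Lipschitz, uniformly in $V$. So the first and weak second derivatives of $u_V$ are bounded by a fixed multiple of $u_V$, and the same holds for $u$. The identity of Stein (1981) then gives

$$R(\theta,\delta_\mu)=p+\mathrm E\frac{4\Delta u}{u}=p+\mathrm E\int\frac{4\Delta u_V}{u_V}\,dw.$$

If $\gamma(y)=-zy/(m+\|y\|^2)$ on $\mathbb R^n$, with $m>0$ and $0\le z\le\max(n-2,0)$, differentiation shows that

$$\|\gamma\|^2+2\operatorname{div}\gamma\le-\frac{z^2}{m+\|y\|^2}.$$

Apply this on $V$ and $V^\perp$ where $a/s\le b/t$, and on $\mathbb R^p$ elsewhere. We obtain $4\Delta u_V/u_V\le-\sigma_V$ almost everywhere. This proves (5) and minimaxity.

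Next, maximizing a concave quadratic shows that

$$\sigma_V=\max_{0\le\alpha'\le\beta'}\{2a\alpha'-s\alpha'^2+2b\beta'-t\beta'^2\}.$$

The choice $\alpha'=\beta'=p/(p+\psi)$ gives a lower bound that does not depend on $V$ and has mean at least $p-\ell_p(\psi)-10$. When $\theta\in V$, the choice $\alpha'=d/(d+\psi)$, $\beta'=1$ gives mean at least $p-\ell_d(\psi)-10$. ■

Two $d$-dimensional subspaces $V,V'$ are *isoclinic* if all their principal angles are equal. Write $r(V,V')$ for the sine of the common angle. Then

$$\|P_V-P_{V'}\|_{\rm op}=r(V,V'),\qquad\operatorname{tr}(P_V-P_{V'})^2=2d\,r(V,V')^2.\tag{6}$$

Any two lines are isoclinic. The next lemma bounds the cost of not knowing which subspace contains $\theta$, uniformly in $\psi$.

**LEMMA 3.** *Suppose that $\mu$-almost every $V$ is isoclinic to $V_0$, and put $r_V=r(V_0,V)$. Suppose that for some $k\ge2\log p$,*

$$\mu(r_V\le2r)\le e^k\mu(r_V\le r)\qquad\text{for all }r>0.\tag{7}$$

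*Then $R(\theta,\delta_\mu)\le\ell_d(\psi)+Ck$ for all $\theta\in V_0$.*

The proof is in the Appendix.

## 4. SMALL ORBITS

To verify (7) we use a measure of size that behaves well under tensor products. For a subset $\mathcal S$ of a finite-dimensional real or complex vector space, let

$$h_{\mathcal S}(j)=\dim\operatorname{span}\{z^{\otimes j}:z\in\mathcal S\},\qquad F(j)=\sqrt p\,\log(2+j/\sqrt p).$$

Call $\mathcal S$ *thin* if $\log h_{\mathcal S}(j)\le\kappa F(j)$ for all $j\ge0$, with $\kappa$ an absolute constant. The following rules may enlarge $\kappa$. We apply them only a bounded number of times.

- **(T1)** A vector space of dimension $O(\sqrt p)$ is thin.
- **(T2)** Subsets and linear images of a thin set are thin, as is the set of all its scalar multiples. So is a union of $e^{O(\sqrt p)}$ thin sets with a common $\kappa$.
- **(T3)** If $\mathcal S$ and $\mathcal S'$ are thin, so is $\{z\otimes z':z\in\mathcal S,\ z'\in\mathcal S'\}$.
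- **(T4)** If $\mathcal S\subset\mathbb C^p$ is thin, so is $\operatorname{Re}\mathcal S$.

Rule (T1) follows from $\binom{n+j}{n}\le(e+ej/n)^n$, with $n$ of exact order $\sqrt p$. For (T2) and (T3), $h$ cannot increase under the first three operations, is subadditive under unions, and is submultiplicative under tensor products. For (T4), expanding $(z+\bar z)^{\otimes j}$ gives $h_{\operatorname{Re}\mathcal S}(j)\le\sum_{i=0}^jh_{\mathcal S}(i)h_{\mathcal S}(j-i)$, and $\log(1+j)\le F(j)$.

Thin sets are small at every scale. We show this by a rank argument of the kind found in Alon (2009).

**LEMMA 4.** *Let $x_1,\dots,x_N$, $N\ge2$, be unit vectors in a thin subset of a real Euclidean space. If $0<r\le\|x_i-x_l\|\le\bar r$ for all $i\ne l$, then $\log N\le C\sqrt p\,\log(2\bar r/r)$.*

**Proof.** Let $j=\lceil(\bar r/r)^2\log N\rceil$ and $A_{il}=(1-\|x_i-x_l\|^2/\bar r^2)^j$. The symmetric matrix $A$ has unit diagonal and off-diagonal entries in $[0,1/N]$. Hence

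$$\operatorname{rank}A\ge(\operatorname{tr}A)^2/\operatorname{tr}(A^2)\ge N/2.$$

Since $A_{il}$ is a polynomial of degree $j$ in $\langle x_i,x_l\rangle$, the matrix is a linear combination of the Gram matrices of $(x_i^{\otimes m})_i$ for $m\le j$. Its rank is therefore at most $(j+1)e^{\kappa F(j)}$. With $y=\log N/\sqrt p$, we find

$$y\le(\kappa+2)\log\big(3+(\bar r/r)^2y\big)\le2(\kappa+2)\log(\bar r/r)+y/2+C.\qquad■$$

A *simple factor* of $G$ is a connected subgroup whose Lie algebra is a simple ideal of the Lie algebra of $G$. Call a subspace $V\subset\mathbb R^p$ *round* if $\dim V>2\sqrt p$ and some simple factor preserves $V$ and acts on it as $SO(n)$ on $\mathbb R^n$, $SU(n)$ on $\mathbb C^n$, or $Sp(n)$ on the quaternionic space $\mathbb H^n$. The group $G$ permutes the round subspaces. Let $\mathcal E$ be their sum.

**LEMMA 5.** *Let $p$ be large.*

*(a) $\mathcal E$ is an orthogonal sum of fewer than $\sqrt p$ matrix spaces $\mathcal E_i=\mathbb F_i^{n_i\times m_i}$, with $\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $m_i<\sqrt p/2$. A simple factor $K_i$ acts on $\mathcal E_i$ as left multiplication by $SO(n_i)$, $SU(n_i)$ or $Sp(n_i)$, and trivially on the other summands. The round subspaces are the sets $\{y\xi:y\in\mathbb F_i^{n_i}\}$, where $\xi$ is a unit row vector.*

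*(b) If $\mathcal E\ne\mathbb R^p$, then some unit vector has a thin $G$-orbit.*

The proof is in the Appendix.

## 5. EFFICIENCY BOUNDS

We can now establish (2), in a stronger form.

**THEOREM 1.** *Let $p\ge3$ and let $G$ be a closed subgroup of $O(p)$.*

*(a) Every $G$-equivariant estimator, minimax or not, satisfies $R(\theta,\delta)\ge\ell_{d(G)}(\psi)-C\sqrt p$ at every $\theta$.*

*(b) There are a $G$-equivariant minimax estimator $\delta_G$ and a unit vector $v$ such that*

$$R(\theta,\delta_G)\le\ell_{d(G)}(\psi)+C\sqrt p$$

*whenever $\theta$ is a scalar multiple of a point of $Gv$. Moreover, $R(\theta,\delta_G)\le R_p(\psi)+11$ at every $\theta$.*

**Proof.** If $p$ is bounded or $G$ is transitive, Section 2 gives both parts, with $\delta_G$ the James–Stein estimator. Assume that $p$ is large and $G$ is not transitive.

We first choose a subspace $V_0$ of dimension $d\le p/2$ whose images under $G$ are pairwise isoclinic and have a thin set of projections. It will also satisfy

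$$|d(G)-d|\le C\sqrt p,\tag{8}$$

so it suffices to prove the theorem with $d$ in place of $d(G)$.

*The case $\mathcal E\ne\mathbb R^p$.* Take $v$ from Lemma 5(b), and set $V_0=\mathbb Rv$ and $d=1$. The projections $gv\otimes gv$ form a thin set by (T3). Letting $r\to0$ in Lemma 4 gives $\dim(Gv)\le C\sqrt p$, which is (8). Part (a) is trivial in this case.

*The case $\mathcal E=\mathbb R^p$.* Let $V_0$ be a round subspace of least dimension $d$, and let $v\in V_0$ be a unit vector. By Lemma 5(a), $\mathbb R^p$ is an orthogonal sum of round subspaces. There are at least two because $G$ is not transitive, so $d\le p/2$.

On $\mathcal E_i$, the projection onto the round subspace with row vector $\xi$ is $x\mapsto x\xi^*\xi$. Two such subspaces are isoclinic, with cosine $|\xi'\xi^*|$, and those in different summands are orthogonal. The projection is a linear function of $\xi\otimes_{\mathbb R}\xi$, and $\xi$ has fewer than $2\sqrt p$ real coordinates. So the projections form a thin set, by (T1)–(T3).

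The identity component of $G$ preserves the summand $\mathcal E_i$ containing $v$, and maps $v$ to matrices of the form $y\xi$. Hence $\dim(Gv)\le d+2\sqrt p$. If $d\le3\sqrt p$, then (8) and part (a) follow.

Suppose that $d>3\sqrt p$, and let $\theta\ne0$. Singular value decompositions in the summands give $\theta=\sum_j\theta_j$ with $\theta_j=y_j\xi_j\ne0$. Within each summand, the $y_j$ are orthogonal and the $\xi_j$ are orthonormal over $\mathbb F_i$. Let $Y_j\subset\mathbb F_i^{n_i}$ be the orthogonal complement of the other vectors $y_l$ from the same summand, and put $V_j=Y_j\xi_j$. The spaces $V_j$ are mutually orthogonal, and $\dim V_j\ge d-2\sqrt p+1$.

The subgroup of $K_i$ fixing those other vectors preserves $V_j$, is transitive on its spheres, and fixes $\theta-\theta_j$. Thus $\dim(G\theta)\ge d-2\sqrt p$, which completes (8).

For equivariant $\delta$, the same subgroup shows that $\mathrm E\|P_{V_j}(\delta-\theta)\|^2$ stays constant as $\theta_j$ moves on its sphere in $V_j$ with $\theta-\theta_j$ fixed. Under the uniform prior on that sphere, $X-P_{V_j}X$ is independent of $(\theta_j,P_{V_j}X)$. So the constant is at least $R^0_{\dim V_j}(\|\theta_j\|^2)$. Lemma 1 and subadditivity give

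$$R(\theta,\delta)\ge\sum_j\ell_{d-2\sqrt p}(\|\theta_j\|^2)\ge\ell_d(\psi)-2\sqrt p.$$

This proves (a).

*The estimator.* In both cases, let $\mu$ be the law of $gV_0$ for Haar distributed $g\in G$, and take $\delta_G=\delta_\mu$. By (6), the matrices $P_{gV_0}/\sqrt d$ are unit vectors whose mutual distances are $\sqrt2$ times the sines. A maximal $r$-separated subset of a ball of radius $2r$ in this orbit has at most $e^{C\sqrt p}$ points, by Lemma 4. The balls of radius $r$ about these points cover the larger ball, and by invariance they all have the same measure. So (7) holds with $k=C\sqrt p$ at every point of the orbit. Lemmas 1–3 now give (b). ■

Table 1 lists some effective dimensions, obtained by counting the dimensions of orbits.

**TABLE 1.** Effective dimensions

| Group | An equivariant estimator | $d(G)$ |
|---|---|---|
| $O(p)$ | James–Stein | $p$ |
| $O(p_1)\times\cdots\times O(p_J)$ | Blockwise James–Stein | $\min_ip_i$ |
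| $O(p/J)^J$ with permutations of the blocks | Group Lasso | $p/J$ |
| $O(n)\times O(m)$ on $n\times m$ matrices, $n\ge\max(m,4)$ | Singular value shrinkage | $n+m-1$ |
| Signed permutations | Lasso | $1$ |

Every finite group has effective dimension 1. Thus, in high dimensions, every finite group admits directions that play the role of sparse vectors for the Lasso. The next result restricts the values available to an arbitrary group.

**THEOREM 2.** *Let $p\ge3$, and let $G$ be a closed subgroup of $O(p)$ that is not transitive on spheres. Then $d(G)\le p/2+C\sqrt p$ and*

$$R_G(\psi)\le\ell_{p/2}(\psi)+C\sqrt p\qquad\text{for all }\psi.$$

*If $G$ has no proper nonzero invariant subspace, then $p$ has a divisor $J\ge2$ such that*

$$\sup_\psi|R_G(\psi)-\ell_{p/J}(\psi)|\le C\sqrt p.$$

*Every divisor $J\ge2$ arises from such a group.*

**Proof.** We may take $p$ large. The integer $d$ in the preceding proof satisfies $d\le p/2$ and (8), which gives the first claim.

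For the second, take $J=p$ if $\mathcal E\ne\mathbb R^p$. Otherwise, the sum of the round subspaces of dimension $d$ is invariant, so it equals $\mathbb R^p$. By Lemma 5(a), $p=Jd$ for an integer $J\ge2$. The third row of Table 1 supplies every divisor. ■

For example, at $\psi=p$ the bound is $p/2+O(1)$ for transitive groups and at most $p/3+O(\sqrt p)$ for all others. For even $p$, two exchangeable blocks attain the latter value.

## 6. THE ORDER OF THE REMAINDER

No other definition of effective dimension would give a remainder of smaller order in (2). The proof uses a second-moment argument familiar from spiked matrix models, as in Montanari, Reichman, and Zeitouni (2017).

**THEOREM 3.** *Let $p=n^2$, and let $G$ consist of the maps $x\mapsto UxV$ on $n\times n$ matrices, with $U,V\in O(n)$. For large $n$,*

$$\inf_{d>0}\ \sup_{\psi\ge0}|R_G(\psi)-\ell_d(\psi)|\ge c\sqrt p.$$

**Proof.** Write a standard Gaussian matrix in polar form as $Z=US$. Then $U$ is Haar distributed and independent of $S$, and $\mathrm ES=c_n\mathbf I_n$. Since $\mathrm E\operatorname{tr}S^2=n^2$ and $\mathrm E\operatorname{tr}S^4\le3n^3$, Hölder's inequality gives $c_n^2\ge n/3$. Conditioning on $U$ and using Jensen's inequality, we get, for every matrix $A$ and the Frobenius norm,

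$$\mathrm Ee^{\langle A,U\rangle}\le\mathrm Ee^{\langle A,Z\rangle/c_n}\le e^{3\|A\|^2/(2n)}.\tag{9}$$

Fix any $\theta$ with $\psi=n/5$, and let $\tau_i$ be its singular values. Draw $\vartheta,\vartheta'$ independently and uniformly from $G\theta$, and put $T=\langle\vartheta,\vartheta'\rangle$. Apply (9) conditionally on the right-hand Haar matrix $V$, and then Jensen's inequality with weights $\tau_i^2\tau_j^2/\psi^2$:

$$\mathrm Ee^{2T}\le\mathrm E\exp\Big(\frac6n\sum_{i,j}\tau_i^2\tau_j^2V_{ij}^2\Big)\le\mathrm E\exp\Big(\frac6{25}nV_{11}^2\Big)\le2.$$

The last step holds because the moments of $nV_{11}^2$ are at most those of $\chi_1^2$.

Let $\hat\vartheta$ be the posterior mean under the orbit prior, and let $f_\vartheta$ be the likelihood ratio against mean zero. Since $\|\hat\vartheta\|\le\sqrt\psi$,

$$\mathrm E\|\hat\vartheta\|^2\le\sqrt\psi\ \mathrm E_0\big\|\mathrm E_\vartheta[\vartheta f_\vartheta(X)]\big\|\le\big(\psi\,\mathrm E[Te^T]\big)^{1/2}\le\sqrt{2\psi}.$$

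An equivariant estimator has constant risk on $G\theta$, so that risk is at least the Bayes risk $\psi-\mathrm E\|\hat\vartheta\|^2$. Hence $R_G(n/5)\ge n/5-\sqrt n$.

Rank-one matrices show that $d(G)\le2n-1$, so $R_G\le Cn$ by Theorem 1. If $\sup_\psi|R_G-\ell_d|\le n$, letting $\psi\to\infty$ gives $d\le Cn$. But then $\ell_d(n/5)\le n/5-cn$, and the supremum is at least $cn-\sqrt n$. ■

## 7. CONCLUSION

Up to a remainder of order $\sqrt p$, the efficiency bound under a closed group of orthogonal symmetries depends only on the dimension of its smallest nonzero orbit. Hansen's bound extends, to within 3, to every transitive group. Every other group permits a minimax estimator that at least halves the effective dimension in some directions, up to the same remainder, while its regret against Hansen's bound stays at most 11 everywhere.

The large gains occur in favorable directions. We have not determined the bound at each individual $\theta$, or the cost of computing (4) for a general group.

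## APPENDIX

**Proof of Lemma 3.** Put $\epsilon=\psi/(d+\psi)$ and $\eta=\epsilon\psi=\psi-\ell_d(\psi)$. Let $A\ge640$ be a sufficiently large absolute constant. By Lemma 2 the risk is at most $\min(p,\psi+10)$, which suffices if $\min(\eta,p)\le Ak$. So assume that $\eta,p>Ak$.

We have $b\ge p/4$ and $d\le2b$. Considering $\psi\le d$ and $\psi>d$ separately also gives

$$\epsilon^2p\ge\min(\eta,p/4)\ge Ak/4.\tag{A.1}$$

Set $r_*=(Ak/\eta)^{1/2}<1$, $\rho_V=\max(r_V,r_*)$ and $\mu_*=\mu(r_V\le r_*)$. By (7), $\mu_*>0$ and $\mu(r_V\le2^jr_*)\le e^{kj}\mu_*$. A subscript 0 will refer to $V_0$.

*Step 1: A likely event.* Write $X=\theta+Z$ and $M=P_{V_0}-P_V$. Then

$$D_V:=t_V-t_0=\psi r_V^2+2\theta'MZ+Z'MZ.$$

Call $V$ *bad* if $|D_V-\psi r_V^2|>\psi\rho_V^2/2$. Since $\operatorname{tr}M=0$, the Gaussian tail bound and Bernstein's inequality, together with (6), show that this has probability at most

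$$2e^{-c\psi\rho_V^2}+2e^{-c\min(\psi^2\rho_V^2/d,\ \psi\rho_V)}\le4e^{-c\eta\rho_V^2}.$$

Summing over the shells $2^jr_*\le\rho_V<2^{j+1}r_*$ gives

$$\mathrm E\,\mu(\text{bad})\le4\mu_*\sum_{j\ge0}e^{k(j+1)-cAk4^j}\le e^{-k}\mu_*.$$

Let $\Omega$ be the event that

$$\mu(\text{bad})\le\mu_*/2,\qquad|t_0-b|\le\epsilon b/20,\qquad|s_0-d-\psi|\le\psi/20.$$

The first condition fails with probability at most $2e^{-k}$, by Markov's inequality. We have $\mathrm Et_0=b+3$ and $\mathrm Es_0=d+\psi+1$, while $\epsilon b$ and $\psi$ are large. The same tail bounds show that one of the other two conditions fails with probability at most $4e^{-c\epsilon^2p}+4e^{-c\eta}\le e^{-k}$. Thus $P(\Omega^c)\le3p^{-2}$.

*Step 2: The weights on $\Omega$.* The sum $s+t$ does not depend on $V$. Hence $L_V:=\log(u_0/u_V)=\Lambda(D_V)$, where $\Lambda(0)=0$ and

$$\Lambda'(y)=\frac{\beta-\alpha}4=\frac14\Big(\frac b{t_0+y}-\frac a{s_0-y}\Big)_+,\qquad-t_0<y<s_0.$$

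Here $\alpha$ and $\beta$ are evaluated at $(s_0-y,t_0+y)$. The function $\Lambda$ is nondecreasing and concave. Similarly,

$$\sigma_0-\sigma_V=\int_0^{D_V}(\beta^2-\alpha^2)\,dy.$$

Where $y\ge0$ and $\beta>\alpha$, we have $\alpha+\beta\le2b/t_0\le3$. It follows that

$$\sigma_0-\sigma_V\le12L_V^+.\tag{A.2}$$

On $\Omega$ we have $b/t_0\le1+\epsilon$ and $1-a/s_0\le2\epsilon$, so $\Lambda'(0)\le\epsilon$. If $V$ is not bad and $r_V\le r_*$, then $L_V\le\frac32\epsilon\psi r_*^2\le2Ak$. Therefore

$$\int e^{-L_V}d\mu\ge\tfrac12\mu_*e^{-2Ak}.\tag{A.3}$$

For $0\le y\le\psi/20$,

$$\frac{b+y}{t_0+y}\ge1-\frac\epsilon{20},\qquad\frac a{s_0-y}\cdot\frac{b+y}b\le\frac{d+0.1\psi}{d+0.9\psi}\le1-0.8\epsilon.$$

So $\Lambda'(y)\ge\epsilon b/(8(b+y))$ on this interval. If $V$ is not bad and $r_V\ge2^jr_*$ with $j\ge0$, then $D_V\ge\psi r_V^2/20$. Hence

$$L_V\ge\frac{\epsilon b}8\log\Big(1+\frac{\psi r_V^2}{20b}\Big)\ge4k\log\Big(1+\frac{\eta r_V^2}{640k}\Big)\ge4kj.$$

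The middle inequality holds because $m\log(1+z/m)$ increases with $m$, and $\epsilon b/8\ge4k$ by (A.1). Adding the contributions of the bad set, the central ball and the shells, we obtain

$$\int e^{-L_V^+/2}d\mu\le\tfrac32\mu_*+\mu_*\sum_{j\ge0}e^{k(j+1)-2kj}\le4e^k\mu_*.\tag{A.4}$$

*Step 3: The risk.* The measure $dw$ is proportional to $e^{-L_V}d\mu$. On $\Omega$, Jensen's inequality, (A.3) and (A.4) give

$$\int L_V^+dw\le2\log\int e^{L_V^+/2}dw\le2\log\big(1+8e^{(2A+1)k}\big)\le Ck.$$

Off $\Omega$, we use $\sigma_0-\sigma_V\le\sigma_0\le p^2$. With (A.2), this yields $\mathrm E\int(\sigma_0-\sigma_V)\,dw\le Ck$. Lemma 2 completes the proof. ■

**Proof of Lemma 5.** We use three published facts.

**(F1)** Let $U(\lambda)$ be the irreducible module of a complex simple Lie algebra of rank $\nu$ with highest weight $\lambda=\sum a_i\omega_i$. Weyl's formula states that

$$\dim U(\lambda)=\prod_\alpha\Big(1+\frac{\langle\lambda,\alpha\rangle}{\langle\rho,\alpha\rangle}\Big),\qquad\rho=\sum_i\omega_i.$$

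The product is over the positive roots, of which there are at most $2\nu^2$. In types A, B, C and D, the fundamental modules have dimensions $\binom{\nu+1}i$, $\binom{2\nu+1}i$, $\binom{2\nu}i-\binom{2\nu}{i-2}$ and $\binom{2\nu}i$. Each is generated by a highest weight vector that is a wedge of $i$ vectors of the standard module. The only exceptions are the spin modules, which have dimension at least $2^{\nu-1}$. See Fulton and Harris (1991).

**(F2)** If a nonabelian, nonalternating finite simple group $S$ has a nontrivial complex projective representation of degree $n$, then $\log|S|\le C\log^2n$. This follows from the classification and the degree bounds of Landazuri and Seitz (1974). For Lie type of rank $\nu$ over the field with $q$ elements, those bounds give $n\ge q^{c\nu}$, while $|S|\le q^{C\nu^2}$.

**(F3)** For large $m$, an irreducible complex projective representation of $A_m$ that does not lift to a linear one has degree at least $2^{\lfloor(m-2)/2\rfloor}$ (see Kleshchev and Tiep, 2012). An irreducible representation of $S_m$ whose diagram has no row or column of length at least $m-2$ has degree at least $m(m-1)(m-5)/6$ (Rasala, 1977).

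We first draw a consequence of (F1) for classical algebras of large rank. Suppose that $\lambda\ne0$ and $\dim U(\lambda)<\nu^5$. The dimension is nondecreasing in each $a_i$. So $a_i=0$ unless $i\le5$ or, dually in type A, $i\ge\nu-4$.

For $i\le5$, the sums $\alpha_i+\dots+\alpha_{i+h-1}$ of simple roots, with $1\le h\le\nu-5$, give

$$\dim U(\lambda)\ge\prod_{h=1}^{\nu-5}(1+a_i/h)=\binom{\nu-5+a_i}{a_i}.$$

Thus $a_i\le5$, and likewise for the dual indices. Therefore

$$\lambda\text{ is a sum of at most 50 weights among }\omega_1,\dots,\omega_5\text{ and their duals.}\tag{A.5}$$

The modules with highest weights $\omega_2,\dots,\omega_5$, $2\omega_1$ and, in type A, $\omega_1+\omega_\nu$ all have dimension at least $\nu^2/2$. Hence

$$\dim U(\lambda)\ge\nu^2/2\quad\text{unless }U(\lambda)\text{ is trivial, standard, or dual to standard.}\tag{A.6}$$

In particular, the standard module and its dual are the smallest nontrivial modules.

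*Part (a).* Let $K_1,K_2,\dots$ be the simple factors that have a round subspace. Their ranks are large. By (A.6), the round subspaces of $K_i$ are all equivalent as real modules, so their sum $\mathcal E_i$ is an isotypic component $\mathbb F_i^{n_i\times m_i}$. The endomorphisms of $\mathbb F_i^{n_i}$ that commute with $K_i$ are right multiplications by $\mathbb F_i$. The irreducible submodules of $\mathcal E_i$ are therefore the images of the maps $y\mapsto y\xi$.

Every nontrivial complex module of $K_i$ has dimension at least half the real dimension of $\mathbb F_i^{n_i}$, and hence greater than $\sqrt p$. For $l\ne i$, the group $K_l$ commutes with $K_i$, so it preserves $\mathcal E_i$. It acts trivially there, since otherwise $\mathcal E_i\otimes\mathbb C$ would contain a tensor product of dimension greater than $p$. As $\mathcal E_l$ has no nonzero $K_l$-fixed vector, $\mathcal E_i\perp\mathcal E_l$. Counting dimensions bounds $m_i$ and the number of summands.

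*Part (b).* Let $U$ be an irreducible complex $G$-submodule of $\mathcal E^\perp\otimes\mathbb C$. It suffices to find a nonzero $z\in U$ with thin orbit. We can then rescale $z$ so that $\operatorname{Re}z$ is a unit vector, and apply (T4).

*Reduction to a primitive action.* Decompose $U$ into as many nonzero orthogonal subspaces permuted by $G$ as possible. They are permuted transitively. Let $W$ be one of them and $H$ its stabilizer, which has index at most $p$. Then $H$ is *primitive* on $W$: it permutes no orthogonal decomposition with two or more parts, since the translates of one would refine the decomposition of $U$. By (T2), a thin nonzero $H$-orbit in $W$ suffices. We may assume that $\dim W>1$.

*Reduction to one tensor factor.* Write $W=U_1\otimes\dots\otimes U_r$, with all dimensions at least 2, so that each element of $H$ acts as a tensor product of unitary maps. Take $r\ge1$ maximal.

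If every factor has dimension at most $2\sqrt p$, the product vectors form a thin set. Indeed, merge two factors whenever the product of their dimensions is at most $2\sqrt p$. At most three remain, and (T1) and (T3) apply. Since $H$ preserves product vectors, this case is finished.

Otherwise $W=U_1\otimes U'$, with $n=\dim U_1>2\sqrt p$ and $\dim U'<\sqrt p$. Let $H_1$ be the compact group of all unitary first factors of elements of $H$. It is primitive and contains the group $\mathbb T$ of unit scalars. By (T1) and (T3), a thin nonzero $H_1$-orbit suffices.

Every closed normal subgroup of $H_1$ is scalar or irreducible. To see this, note that $H_1$ permutes its isotypic components, so there is only one. The subgroup then spans $\operatorname{End}(M)\otimes I$ for a factorization $U_1=M\otimes M'$. Elements of $H_1$ normalize this algebra, so they are tensor products of unitary maps. Maximality of $r$ forces $\dim M=1$ or $\dim M'=1$.

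Let $S$ be a minimal nontrivial closed normal subgroup of the compact Lie group $\Gamma=H_1/\mathbb T$. Its preimage $N$ is irreducible. By Schur's lemma, commutators embed the centralizer of $S$ in $\Gamma$ into $\operatorname{Hom}(S,\mathbb T)$. A finite group $S$ has a generating set of size at most $\log_2|S|$, so in that case

$$|\Gamma|\le|S|\,|\operatorname{Aut}S|\le|S|^{1+\log_2|S|}.\tag{A.7}$$

If $\log|\Gamma|\le C\sqrt p$, then every $H_1$-orbit is thin, because it lies in $|\Gamma|$ lines.

By minimality, $S$ is abelian or a direct product of nonabelian simple groups permuted transitively by $\Gamma$. The factors are finite simple groups or connected centerless simple Lie groups. There are four cases.

*Case 1: $S$ is abelian.* Each nonscalar $x\in N$ fails to commute with some $y\in N$. Then $yxy^{-1}=\zeta x$ for a scalar $\zeta\ne1$, so $\operatorname{tr}x=0$. Representatives of distinct elements of $S$ are thus orthogonal in the trace inner product, and $|S|\le n^2$. Now apply (A.7).

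*Case 2: $S$ has $l\ge2$ simple factors.* Their preimages commute, because commutators define homomorphisms from perfect groups to $\mathbb T$. The algebras spanned by these preimages commute and generate $\operatorname{End}(U_1)$. They are therefore the matrix algebras of a factorization $U_1=M_1\otimes\dots\otimes M_l$. The group $H_1$ permutes these algebras transitively. It follows that $H_1$ preserves product vectors, and that the $M_i$ have a common dimension of at most $\sqrt p$. As above, the product vectors form a thin set.

*Case 3: $S$ is a nonabelian finite simple group.* If $S$ is not alternating, (F2) and (A.7) give $\log|\Gamma|\le C\log^4p\le C\sqrt p$. If $S=A_m$, then $\Gamma\subset\operatorname{Aut}(A_m)$ has order at most $2\cdot m!$, which suffices when $m\le p^{2/5}$.

For larger $m$ we have $n<m^{5/2}$. Every irreducible linear representation of $A_m$ occurs in an irreducible representation of $S_m$ of at most twice the degree, and conjugate diagrams have the same restriction. By (F3), $U_1$ therefore comes from a diagram whose first row has length at least $m-2$. This representation stays irreducible on $A_m$, and by Young's rule it has a nonzero vector fixed by $A_{m-2}$. The line through that vector has $O(m^2)$ images under $\Gamma$. Since $n>1$, we have $m\le n+1\le p+1$, so the orbit is thin.

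*Case 4: $S$ is a simple Lie group of rank $\nu$.* Here $\Gamma\subset\operatorname{Aut}S$, so $[\Gamma:S]\le6$ and a thin $N$-orbit suffices. Write $U_1=U(\lambda)$ and let $z$ be a highest weight vector. Then $z^{\otimes j}$ generates $U(j\lambda)$. By (F1),

$$h_{Nz}(j)=\dim U(j\lambda)\le j^{2\nu^2}n\qquad(j\ge1).$$

This makes $Nz$ thin if $\nu\le p^{1/5}$.

Otherwise $S$ is classical of large rank, and $n<\nu^5$. By (A.5), we can realize $z$ as a tensor product of at most 50 wedges, each of at most five vectors in the standard module or its dual. So $Nz$ lies in a linear image of the product vectors of at most 250 spaces, each of dimension at most $2\nu+1$. If $U_1$ is neither standard nor dual to standard, (A.6) gives $\nu\le\sqrt{2p}$. Rules (T1)–(T3) then show that $Nz$ is thin.

It remains to exclude the standard module and its dual. The homomorphism $H\to\Gamma$ is onto, and $H$ has the same Lie algebra as $G$. Hence the Lie algebra of some simple factor $K$ of $G$ maps isomorphically onto that of $S$. By (A.6), it acts trivially on $U'$, since $\dim U'<n$. Thus $\mathcal E^\perp\otimes\mathbb C$ contains the standard module of $K$ or its dual. The corresponding real irreducible subspace of $\mathcal E^\perp$ has dimension at least $n>2\sqrt p$, so it is round. This contradicts the definition of $\mathcal E$. ■
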